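# The Price of Overspecifying the Model Size in SDAR and Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** SDAR and best subset selection fit a sparse linear model with a prescribed number $T$ of predictors. If the restricted isometry constant is small and $T$ equals the sparsity $K$, both find the support once the nonzero coefficients exceed a multiple of $\sigma\sqrt{\log p/n}$. For general $T$, the screening guarantee of Huang, Jiao, Liu and Lu requires coefficients that are larger by a factor $\sqrt T$. We show that this factor is necessary when $T\ge2K$, $T\to\infty$ and $\log T=o(\log p)$.

In our examples the best model of size $K$ is the true one, while a larger best model can contain no true predictor. With skewed sub-Gaussian errors the factor $\sqrt T$ is needed by both procedures. With Gaussian errors and $T\ge\log p$ it is still needed by SDAR. When $T/K\to\infty$, a new upper bound matches the examples up to a factor that tends to one with the isometry constant.

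For best subset selection with Gaussian errors, we find an exact all-or-nothing threshold on a one-factor design. For large $T$ it equals a constant times $\sigma\log p/\sqrt n$. This order is the worst possible among well-conditioned designs whose irrelevant predictors are uncorrelated given the relevant ones. The Gaussian results include random designs with $p\gg n$, provided $n$ exceeds a fixed power of $T\log p$ and the coefficients are not too large.

## 1. Introduction

We observe
$$y=X\beta^*+\eta,$$
where $X\in\mathbb R^{n\times p}$ has columns of length $\sqrt n$ and $\eta$ is noise of scale $\sigma$. The vector $\beta^*$ has support $A^*$ of size $K$, and $m=\min_{i\in A^*}|\beta_i^*|$.

Best subset selection returns a set $\hat A$ of $T$ predictors with the smallest residual sum of squares. The SDAR algorithm of Huang, Jiao, Liu and Lu (2017), cited below as HJLL, produces sets $A^0,A^1,\dots$ of the same size. Since $K$ is rarely known, $T$ is usually chosen as an upper bound for it. One then hopes for *sure screening*, meaning that the selected set contains $A^*$.

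Under a sparse Riesz condition, Corollary 3.1(ii) of HJLL gives sure screening when
$$m\ \gtrsim\ \sigma\sqrt{T\log p/n}.\tag{1.1}$$
The factor $\sqrt T$ arises from bounding one coordinate of the error by its Euclidean norm, so it looks removable. Extra places in the model would also seem to make screening easier. We show that the factor is real.

### 1.1 Literature review

The SDAR recursion is that of hard thresholding pursuit with unit step [Foucart (2011)]. Taking $T>K$ is a standard way to weaken the design conditions for hard thresholding methods [Jain, Tewari and Kar (2014)]. The support guarantees of Shen and Li (2017) and Yuan, Li and Zhang (2018) also require coefficients that grow with the square root of the model size.

The closest work on SDAR is Zhang, Li, Liu, Wang and Yin (2025). Under restricted isometry, their Corollary 3 removes the square-root factor when $T=K$. For $K\le T\le4K$, their Theorem 4 bounds the limiting distance to the oracle estimator by a multiple of $\sigma\sqrt{(T-K)\log p/n}$. Our upper bound uses their device of centering at the oracle estimator.

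Screening by an overspecified best subset was studied by Xiong (2014) and Guo, Zhu and Fan (2020). Under restricted isometry, Theorem 2.3 of the latter paper gives the sufficient condition $m\gtrsim\sigma\sqrt{(T-K+1)\log p/n}$. Their necessary condition, Theorem 2.2, concerns $T=K$. We know of no earlier lower bound for well-conditioned designs that grows with $T$.

Jiao, Jin and Lu (2015, Example 3.1) gave a noiseless two-variable cycle for the active set iteration with a fixed penalty. All-or-nothing transitions in the sample size, at the correct sparsity, were found by Gamarnik and Zadik (2022) and Reeves, Xu and Zadik (2019). The transition below occurs where the support is easy to recover and is caused by the choice of $T$.

### 1.2 Contributions

Let $\lambda=\sigma\sqrt{2\log p/n}$, and let $\theta$ be the sparse orthogonality constant defined below. All designs considered have a small restricted isometry constant. The last three items assume $T\ge2K$, $T\to\infty$ and $\log T=o(\log p)$.

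- If $m/\lambda$ is large, the coefficients missed by best subset selection, or by late SDAR iterates, have Euclidean norm at most about $\theta\lambda\sqrt{T-K}$ (Theorem 3.1).
- With skewed sub-Gaussian errors and $n\ge p$, both procedures attain the order of this bound, and nearly its constant if $T/K\to\infty$. In that case SDAR can start with all true predictors, discard all of them, and stop at the global optimum (Theorem 4.1).
- With Gaussian errors and $T\ge\log p$, SDAR can suffer the same loss at every second iteration (Theorem 4.2).
- With Gaussian errors and conditionally uncorrelated irrelevant predictors, the worst-case screening threshold of best subset selection has order $\theta\lambda\sqrt{\min(T,\log p)}$ for fixed $\theta$. We find it exactly on a design that is nearly extremal (Theorems 5.1 and 5.2).

### 1.3 Notation

Put $G=X'X/n$ and $s=T-K$. Predictors outside $A^*$ are called *null*. With operator norms, define
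$$\delta=\max_{|A|\le2T}\|G_{AA}-\mathrm{Id}\|,\qquad \theta=\max_{|A|,|B|\le T,\ A\cap B=\emptyset}\|G_{AB}\|\le\delta .$$
Our $\theta$ is the $\theta_{T,T}$ of HJLL. Their design conditions for the $\ell_2$ theory hold whenever $\delta\le0.1599$. As in their condition (A3), we call the errors *sub-Gaussian* if they are i.i.d. with $\mathbb Ee^{t\eta_i}\le e^{\sigma^2t^2/2}$ for all $t$.

### 1.4 Organization

Section 2 derives the example. Section 3 gives the upper bound and Section 4 the matching lower bounds. Section 5 treats best subset selection with Gaussian errors. Section 6 concludes, and all proofs are in the Appendix.

## 2. Derivation of the example

Let $b^A$ be the least squares estimator supported on $A$, and let $\mathrm{RSS}(A)$ be its residual sum of squares. The *scores* at $A$ are
$$u^A=b^A+X'(y-Xb^A)/n.$$
SDAR takes $A^{k+1}$ to be the indices of the $T$ largest entries of $|u^{A^k}|$, with ties broken arbitrarily. It stops when $A^{k+1}=A^k$. Started from zero, it chooses $A^0$ from $u^\emptyset=X'y/n$, which is sure independence screening [Fan and Lv (2008)].

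Fix $\vartheta\in(0,1/20]$ and let $1\le L\le K$. Put
$$v=L^{-1/2}(e_1+\dots+e_L),\qquad \rho=\vartheta/\sqrt T,\qquad c=(1+\rho^2)^{-1/2}.$$
For $n\ge p$, the *star design* has columns
$$X_i=\sqrt n\,e_i\quad(i\le K),\qquad X_j=\sqrt n\,c\,(e_j+\rho v)\quad(K<j\le p).\tag{2.1}$$
We always pair it with $\beta^*=m(e_1+\dots+e_K)$. We call $\{1,\dots,L\}$ the *hub* and denote the Gram matrix by $\Sigma_\star$.

The true–null block of $\Sigma_\star$ is $c\rho\,v\mathbf 1'$, and distinct nulls have correlation $c^2\rho^2$. Hence
$$\delta\le\sqrt2\,\vartheta+2\vartheta^2<1/10,\qquad \theta\le\vartheta+\vartheta^2.\tag{2.2}$$

The idea is as follows. A null that is selected because of the noise has a coefficient near $\pm\lambda$, so it contributes about $\pm\rho\lambda$ in the direction $v$. If the signs agree, $s$ such nulls contribute $\rho s\lambda$. They can then replace the whole hub when $m$ is about
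$$m_0=\frac{\vartheta\lambda\,(T-K)}{\sqrt{TL}}.\tag{2.3}$$
The signs can agree because the errors are skewed, because the previous iterate favors one sign, or because the optimizer gains by making them agree. These three cases give Theorems 4.1, 4.2 and 5.1.

## 3. A nonasymptotic bound on the missed coefficients

**Theorem 3.1.** *Let $T\ge K$, $\delta\le1/10$, and let the errors be sub-Gaussian. For $\alpha\in(0,1/2)$, put $\tau=\sigma\sqrt{2\log(p/\alpha)/n}$. Assume $m\ge10\tau$ and define*
$$B=\frac{\theta\,\tau\sqrt{T-K}}{1-5\delta-3\tau/m}.$$
*With probability at least $1-2\alpha$, for every initial set and every $k\ge0$,*
$$\|\beta^*_{A^*\setminus\hat A}\|_2\le B,\qquad \|\beta^*_{A^*\setminus A^k}\|_2\le 2^{1-k}\|\beta^*\|_2+B.$$

**Remark 3.1.** Best subset selection therefore misses at most $(B/m)^2$ true predictors, and so does SDAR for large $k$. Both have the sure screening property if $m>B$. Compared with the bounds in Section 1.1, the new feature is the factor $\theta$ with leading constant one. For $T=K$ we recover the known result that $m\gtrsim\tau$ suffices for exact recovery.

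## 4. Lower bounds

The remaining results are asymptotic, under the following condition.

**(C1)** $T\to\infty$, $T\ge2K$ and $\log T=o(\log p)$. For the star design, $\vartheta$ is fixed and $T/L\to\infty$.

Under (C1), $m_0/\lambda\to\infty$. The same holds for $m/\lambda$ in every example below. By Theorem 3.1, both procedures would thus find $A^*$ exactly, with probability tending to one, if they were run with size $K$ on the same data.

### 4.1 Sub-Gaussian errors

**Theorem 4.1.** *Assume (C1) and use the design (2.1). Let $\eta_i=\sigma\{\max(Z_i,0)-(2\pi)^{-1/2}\}$, with $Z_i$ i.i.d. standard normal. These errors are sub-Gaussian. Start SDAR from zero.*

*(i) There is a deterministic $m=(1+o(1))m_0$ such that, with probability tending to one,*
$$A^0\supseteq A^*,\qquad A^1=A^2=\hat A,\qquad \hat A\cap\{1,\dots,L\}=\emptyset .$$

*(ii) Let $m=xm_0$ for a fixed positive $x\ne1$. With probability tending to one, SDAR stops at $A^0$ and estimates every hub coefficient by $(x-1+o(1))m_0$.*

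**Remark 4.1.** With $L=1$, a coefficient of order $\sigma\sqrt{T\log p/n}$ is lost. So the order in (1.1) cannot be improved, even for $T=2K$. The same holds for the sufficient condition of Guo, Zhu and Fan (2020). With $L=K$, every true predictor is lost, and $T/K$ may diverge arbitrarily slowly.

**Remark 4.2.** The lost coefficients have norm $(1+o(1))\vartheta\lambda s/\sqrt T$. Take $\alpha=1/\log p$ in Theorem 3.1 and use (2.2). If $T/K\to\infty$, the upper and lower bounds differ by a factor $1+O(\vartheta)+o(1)$.

**Remark 4.3.** Part (ii) needs no tuning of $m$. The $\ell_\infty$ error is at least $(1-o(1))m_0$, and for $x<1$ all hub coefficients get the wrong sign. Thus the coherence condition in the $\ell_\infty$ theory of HJLL cannot be replaced by their sparse Riesz condition.

### 4.2 Gaussian errors

For a correlation matrix $\Sigma$, we use the following condition.

**(C2)** $\eta\sim N(0,\sigma^2\mathrm{Id})$, and one of the following holds.

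- (a) $X$ is fixed and $G=\Sigma$.
- (b) $X$ is obtained by normalizing the columns of a matrix with i.i.d. $N(0,\Sigma)$ rows, independent of $\eta$. Moreover $n\ge(T\log p)^{12}$ and $\|\beta^*\|_\infty\le T\lambda$.

Case (b) allows $\log p$ to be a power of $n$. We have not optimized the exponent 12. In this case the constants $\delta,\theta$ of $G$ differ from those of $\Sigma$ by $o_P(1)$. The bound on $\beta^*$ holds automatically in our examples.

**Theorem 4.2.** *Assume (C1), (C2) with $\Sigma=\Sigma_\star$, and $T\ge\log p$. Start SDAR from zero. There is a deterministic $m=(1+o(1))m_0$ such that, with probability tending to one,*
$$A^{2k}\supseteq A^*\quad\text{and}\quad A^{2k+1}\cap\{1,\dots,L\}=\emptyset\qquad\text{for all }k\ge0.$$

HJLL conclude from (1.1) that $A^k\supseteq A^*$ for all large $k$. That conclusion therefore needs the factor $\sqrt T$ even with Gaussian covariates and Gaussian errors.

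## 5. Best subset selection with Gaussian errors

With symmetric errors, choosing nulls of one sign worsens the fit. The cost is described by
$$I(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\},\qquad0\le x\le1.$$
For $u\ge0$, let $H(u)\in[0,1]$ solve $I(H(u))=\min(u,\log2)$.

**Theorem 5.1.** *Assume (C1) and (C2) with $\Sigma=\Sigma_\star$. Put $q=T-K+L$ and*
$$m_\star=\frac{\vartheta\lambda q}{\sqrt{TL}}\;H\Big(\frac{L\log p}{q}\Big).$$
*Let $m=xm_\star$ for a fixed $x>0$. With probability tending to one:*

*(i) if $x<1$, then $\hat A$ contains no hub predictor;*

*(ii) if $x>1$, then $\hat A\supseteq A^*$.*

**Remark 5.1.** If $q\le L\log_2p$, then $m_\star\sim m_0$, so the sharpness in Remark 4.2 extends to Gaussian errors. If $T/K\to\infty$ and $T/(L\log p)\to\infty$, then $H(u)\sim\sqrt{2u}$ gives
$$m_\star\sim\frac{2\vartheta\sigma\log p}{\sqrt n}.$$
The logarithm is outside the square root. One design serves for every $x$.

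**Theorem 5.2.** *Assume (C1) and (C2), where the constants $\delta\le1/10$ and $\theta$ are those of $\Sigma$. Suppose the nulls are uncorrelated given the true predictors, that is, the Schur complement of $\Sigma_{A^*A^*}$ in $\Sigma$ is diagonal. Let $\beta^*$ be supported on $A^*$, and suppose that for a fixed $\epsilon>0$,*
$$m>2\lambda+(1+\epsilon)\,\frac{\theta\lambda\sqrt T}{(1-\delta)^{3/2}}\;H\Big(\frac{\log p}T\Big).$$
*Then $\mathbb P(\hat A\supseteq A^*)\to1$.*

**Remark 5.2.** For $L=1$ and $T/K\to\infty$, Theorem 5.1 matches this condition up to a factor $1+O(\vartheta)$. Comparing Theorems 4.1 and 5.1 also shows that the shape of the error distribution matters. On the same design, for $T\gg\log p$, skewness increases the order of the signal strength that guarantees screening by $\sqrt{T/\log p}$.

## 6. Concluding remarks

The square-root factor in the screening condition of HJLL can be removed at $T=K$, but it is necessary at $T=2K$. Solving the $\ell_0$ problem exactly does not remove the loss from overspecification.

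Our lower bounds do not cover $T-K=o(K)$ or $T$ of the order of a power of $p$. Theorems 4.1(i) and 4.2 match the signal strength to the design, whereas Theorems 4.1(ii) and 5.1 do not.

We also do not know whether Theorem 5.2 holds without the assumption on the Schur complement. For arbitrary well-conditioned designs, Gaussian errors and $T\gg\log p$, our results place the worst-case threshold of best subset selection between the orders $\sigma\log p/\sqrt n$ and $\sigma\sqrt{T\log p/n}$.

## 7. Appendix: Proofs

We replace $X$, $y$ and $\beta^*$ by $X/\sqrt n$, $y/\sigma$ and $\beta=\sqrt n\beta^*/\sigma$, and rescale $m$ accordingly. The columns $x_j$ now have unit length, $\lambda=\sqrt{2\log p}$ and $\tau=\sqrt{2\log(p/\alpha)}$. For a set $A$, write $M=A^*\setminus A$ and $F=A\setminus A^*$.

We use a standard swap condition; compare Beck and Eldar (2013). Let $u=u^{\hat A}$, $j\in\hat A$ and $i\notin\hat A$. Deleting the coefficient of $j$ and then optimizing only that of $i$ changes the residual sum of squares by $u_j^2-(u_i+G_{ij}u_j)^2$. This is nonnegative, so
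$$|u_i|\le(1+|G_{ij}|)\,|u_j|.\tag{7.1}$$

We also use the following fact. If $f$ is $a$-Lipschitz and $Z$ is standard Gaussian, then $\mathbb Ee^{t(f(Z)-\mathbb Ef(Z))}\le e^{a^2t^2/2}$, and hence $\operatorname{Var}f(Z)\le a^2$ [Boucheron, Lugosi and Massart (2013), Theorem 5.5]. In particular, the errors in Theorem 4.1 are sub-Gaussian.

**Proof of Theorem 3.1.** Let $\beta^o=b^{A^*}$ and $\zeta=X'(y-X\beta^o)$, so that $\zeta_{A^*}=0$. For null $j$, $\zeta_j$ is a linear form in $\eta$ of norm at most 1. For $i\in A^*$, $\beta^o_i-\beta_i$ is a linear form of norm at most $(1-\delta)^{-1/2}$. With probability at least $1-2\alpha$,
$$\|\zeta\|_\infty\le\tau,\qquad\|\beta^o-\beta\|_\infty\le1.06\,\tau .$$
Work on this event. Put $\varepsilon=\tau/m\le1/10$ and $z=\tau\sqrt s$.

Fix a set $A$ of size $T$. Let $d=|M|$, so that $|F|=s+d$, and let $Y=\|\beta^o_M\|_2$. Then $\tau\sqrt d\le1.12\,\varepsilon Y$. With $e=b^A-\beta^o$ and $D=(G-\mathrm{Id})e$,
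$$u^A=\beta^o+\zeta-D,\qquad e_A=\zeta_A-D_A.$$
Write $a_0=\|e_F\|_2$ and $a_1=\|e_{A^*}\|_2$. For every set $F'$ of at most $T$ nulls,
$$\|D_{A^*}\|_2\le\theta a_0+\delta a_1,\qquad\|D_{F'}\|_2\le\delta a_0+\theta a_1.$$
Consequently
$$(1-\delta)a_0\le z+1.12\,\varepsilon Y+\theta a_1,\qquad(1-\delta)a_1\le Y+\theta a_0.$$
Eliminating $a_1$ gives $a_0/(1-\delta)\le(z+Y/4)/(1-2\delta)$. Therefore
$$\|D_{A^*}\|_2\le\frac{\theta a_0+\delta Y}{1-\delta}\le\frac{\theta z}{1-2\delta}+1.425\,\delta Y,$$
$$\|D_{F'}\|_2\le\frac{\delta(a_0+Y)}{1-\delta}\le\frac z8+1.425\,\delta Y.$$

Let $A'$ be a set of size $T$, with associated quantities $M',F',d',Y'$. Suppose that $|u^A_i|\le1.1\,|u^A_j|$ for all $i\in M'$ and $j\in F'$. If $d'\ge1$, bounding the minimum over $F'$ by the root mean square gives
$$\|u^A_{M'}\|_2\le1.1\sqrt{d'}\Big(\tau+\frac{\|D_{F'}\|_2}{\sqrt{s+d'}}\Big)\le1.1\Big(\frac98\tau\sqrt{d'}+1.425\,\delta Y\Big).$$
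Since $Y'\le\|u^A_{M'}\|_2+\|D_{A^*}\|_2$, we obtain
$$(1-1.4\,\varepsilon)Y'\le3\delta Y+\frac{\theta z}{1-2\delta}.\tag{7.2}$$
This also holds when $d'=0$.

Inequality (7.2) applies to $(A,A')=(A^k,A^{k+1})$. By (7.1) it also applies to $A=A'=\hat A$. Its contraction factor is below $1/2$, and its fixed point is
$$Y_\infty=\frac{\theta z}{(1-2\delta)(1-3\delta-1.4\,\varepsilon)}.$$
Thus $Y\le Y_\infty$ at $\hat A$, and $Y\le2^{-k}\|\beta^o\|_2+Y_\infty$ at $A^k$. The theorem follows from $\|\beta_M\|_2\le Y/(1-1.06\,\varepsilon)$ and $\|\beta^o\|_2\le1.106\,\|\beta\|_2$. $\square$

The other proofs use five lemmas. Lemma 7.1 solves least squares on the star design. Lemma 7.2 describes the extreme noise values, and Lemma 7.3 reduces random designs to fixed ones. Lemma 7.4 shows that the hub is lost as a whole. Lemma 7.5 bounds the agreement of signs in a nearly optimal set of nulls.

For the design (2.1), write $y_i=m+\xi_i$ for $i\le K$ and $y_j=g_j$ for null $j$. Put $S_F=\sum_{j\in F}g_j$. Sums over $j\notin F$ range over nulls. We omit from RSS the part of $y$ orthogonal to all columns.

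**Lemma 7.1.** *For the design (2.1), let $u=u^A$ and $t=v'(y-Xb^A)$. Then*
$$t=\frac{v_M'y_M-\rho\|v_M\|_2^2S_F}{1+\rho^2|F|\,\|v_M\|_2^2},\qquad u_i=y_i-\rho v_i(S_F+\rho|F|t)\quad(i\le K),\tag{7.3}$$
$$u_j=c^{-1}(g_j+\rho t)\quad(j\in F),\qquad u_j=c\,(g_j+\rho t)\quad(j\text{ null},\ j\notin F),\tag{7.4}$$
$$\mathrm{RSS}(A)=\sum_{j\notin F}g_j^2+\|u_M\|_2^2+\rho^2|F|t^2\ \le\ \sum_{j\notin F}g_j^2+\|y_M-\rho S_Fv_M\|_2^2.\tag{7.5}$$

*Proof.* Let $r$ be the residual. The normal equations give $r_i=0$ for $i\in A\cap A^*$ and $r_j=-\rho t$ for $j\in F$. Hence $cb^A_j=g_j+\rho t$ on $F$, which yields the scores and the equality in (7.5). The formula for $t$ follows from $t=v_M'u_M$. For the inequality, use the coefficients $g_j/c$ on $F$ and optimize those on $A\cap A^*$. $\square$

From now on, relations involving $o(\cdot)$ hold on events of probability tending to one. These events do not depend on the set or the iteration considered.

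Let $P_k$, $N_k$ and $W_k$ be the $k$th largest values of $g_j$, $-g_j$ and $g_j^2/2$. Put
$$S_k=\sum_{i\le k}P_i,\qquad V_k=\sum_jg_j^2-2\sum_{i\le k}W_i,\qquad\Delta(F)=\sum_{j\notin F}g_j^2-V_{|F|}\ge0.$$

**Lemma 7.2.** *Assume (C1). For standard normal errors, and for those of Theorem 4.1,*
$$\max_{i\le K}|\xi_i|=o(\lambda),\qquad\max_j|g_j|\le\lambda,\qquad P_{T+1}=(1-o(1))\lambda.$$
*In the normal case, also $N_{T+1}=(1-o(1))\lambda$. Moreover, for each fixed $C>1$ and uniformly over $k,k'\in[T/C,CT]$, both $(P_k^2-N_{k'}^2)/2$ and $W_k-W_{k'}$ equal*
$$(1+o_P(1))\log(k'/k)+O_P(T^{-1/2}).\tag{7.6}$$

*Proof.* The bounds on the maxima are union bounds. For fixed $\epsilon\in(0,1)$, the number of $g_j$ above $(1-\epsilon)\lambda$ is binomial with mean $p^{2\epsilon-\epsilon^2+o(1)}\gg T$. This gives the claims about $P_{T+1}$ and $N_{T+1}$, and the same claims at any rank $O(T)$.

Let $\bar\Phi$ be the normal tail function. The order statistics of the uniform variables $\bar\Phi(g_j)$ can be written as $\Gamma_k/\Gamma_{p-K+1}$, where $\Gamma_k$ are partial sums of standard exponentials. Hence $\bar\Phi(N_{k'})/\bar\Phi(P_k)=\Gamma'_{k'}/\Gamma_k$, where $\Gamma'$ sums the exponentials in reverse order. Kolmogorov's inequality gives
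$$\max_{k\le CT}\big(|\Gamma_k-k|+|\Gamma_k'-k|\big)=O_P(\sqrt T).$$
The derivative of $-\log\bar\Phi(x)$ with respect to $x^2/2$ tends to 1 as $x\to\infty$. The mean value theorem now gives (7.6). For $W_k$, use the uniform variables $2\bar\Phi(|g_j|)$. $\square$

**Lemma 7.3.** *Assume (C1) and (C2)(b), with $\delta\le1/10$ for $\Sigma$. The model can be coupled with the model (C2)(a) so that, uniformly over $|A|\le T$, the scores differ by $o(1/T)$ and the values $\mathrm{RSS}(A)-\|y\|_2^2$ differ by $o(1)$.*

*Proof.* With $z=X'y$, we have
$$b^A_A=G_{AA}^{-1}z_A,\qquad u^A=z-(G-\mathrm{Id})b^A,\qquad\|y\|_2^2-\mathrm{RSS}(A)=z_A'G_{AA}^{-1}z_A.$$
Let $\tilde X$ be the Gaussian matrix before normalization. Conditioning on $\eta$ shows that $\xi^0=\tilde X'\eta/\|\eta\|_2$ has law $N(0,\Sigma)$. Thus $z^0=\Sigma\beta+\xi^0$ has the law of $z$ in case (a).

Put $\varepsilon=\sqrt{\log p/n}$. By Bernstein's inequality, $\max_{ij}|G_{ij}-\Sigma_{ij}|=O_P(\varepsilon)$. The lengths of $\eta$ and of all columns of $\tilde X$ are $\sqrt n(1+O_P(\varepsilon))$. Since $\|\beta\|_1\le T^2\lambda$,
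$$\|z^0\|_\infty=O_P(T^2\lambda),\qquad\|z-z^0\|_\infty=O_P(\varepsilon T^2\lambda),\qquad\max_{|A|\le T}\|G_{AA}^{-1}-\Sigma_{AA}^{-1}\|=O_P(\varepsilon T).$$
The scores therefore differ by $O_P(\varepsilon T^4\lambda)$ and the quadratic forms by $O_P(\varepsilon T^6\lambda^2)$. Finally, $\varepsilon\le T^{-6}(\log p)^{-11/2}$. $\square$

We prove the Gaussian theorems in case (a), allowing for the errors in Lemma 7.3. For $\Sigma_\star$, rotation invariance lets us use the design (2.1).

In all examples, $\lambda\ll m=O(\lambda\sqrt{T/L})$. By (7.3), $|\rho t|=O(\lambda)$ for every $|A|\le T$, so all null scores are $O(\lambda)$. The predictors $L+1,\dots,K$ have scores $m+o(\lambda)$. They therefore belong to every SDAR iterate and, by (7.1), to $\hat A$. The hub and the nulls compete for the remaining $q=s+L$ places.

**Lemma 7.4.** *In the examples, suppose that some set of size $T$ has $\mathrm{RSS}\le V_q+(1-\epsilon)L\lambda^2$, for a fixed $\epsilon>0$. Then, apart from an event of vanishing probability, $\hat A$ contains no hub predictor.*

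*Proof.* Suppose $\hat A$ contains $k\ge1$ hub predictors. It then has $q-k$ nulls, and (7.5) gives
$$\mathrm{RSS}(\hat A)\ge V_q+(1-o(1))k\lambda^2+\|u_M\|_2^2.\tag{7.7}$$
Hence $t^2\le\|u_M\|_2^2\le L\lambda^2$ and $\rho t=o(\lambda)$. Some null outside $\hat A$ thus has score $(1-o(1))\lambda$.

The off-diagonal entries of $G$ tend to zero. So (7.1) shows that a retained hub predictor has absolute score at least $(1-o(1))\lambda$. By (7.3), any two hub scores differ by $o(\lambda)$. Therefore $\|u_M\|_2^2\ge(1-o(1))(L-k)\lambda^2$, and (7.7) contradicts the optimality of $\hat A$. $\square$

In Theorems 4.1(i) and 4.2 we take $m=\rho\,\mathbb ES_s/\sqrt L$. The sum $S_s$ is a $\sqrt s$-Lipschitz function of standard normals, so its variance is at most $s$. Together with Lemma 7.2, this gives
$$m=(1+o(1))m_0,\qquad\rho S_s=\sqrt L\,m+O_P(1).\tag{7.8}$$

**Proof of Theorem 4.1.** Let $F_k$ index the $k$ largest $g_j$. All $g_j$ exceed $-1$. At $A=\emptyset$, we have $t>0$ and the true scores are $m+o(\lambda)$. Hence $A^0=A^*\cup F_s$ in both parts.

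At $A^0$ we have $t=0$, and the hub scores are $m-\rho S_s/\sqrt L+o(\lambda)$. In part (ii) they equal $(x-1+o(1))m_0$ and dominate all null scores in absolute value. Thus $A^1=A^0$, which proves (ii).

In part (i) the hub scores are $o(\lambda)$ by (7.8). Hence $A^1=\{L+1,\dots,K\}\cup F_q$. Since $\rho(S_q-S_s)\le\rho L\lambda=o(\sqrt L\lambda)$, at $A^1$ we have $t=o(\sqrt L\lambda)$. Both $\rho t$ and the hub scores are then $o(\lambda)$, so $A^2=A^1$.

By (7.5), $\mathrm{RSS}(A^1)\le V_q+o(L\lambda^2)$. Lemma 7.4 shows that the true predictors omitted by $\hat A$ are exactly the hub. Among sets with this property, RSS equals a constant plus
$$-\sum_{j\in F}g_j^2+\frac{(v'y-\rho S_F)^2}{1+\rho^2q}.$$
Replacing $F_q$ by another $F$ increases the first term by at least $\frac\lambda2(S_q-S_F)$. By convexity, it decreases the second by at most $2\rho|t|(S_q-S_F)$, where $t$ is evaluated at $A^1$. Since $\rho t=o(\lambda)$, we conclude that $\hat A=A^1$. $\square$

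**Proof of Theorem 4.2.** Call a set of size $T$ *aligned* if it contains $A^*$ and $S_F\ge S_s-\lambda$. Call it *balanced* if $M$ is the hub and $|S_F|\le0.6\,q\lambda$.

At an aligned set, $t=0$. At a balanced set or the empty set, (7.3) and $\rho q\lambda\sim\sqrt L\,m$ give
$$\sqrt L\,m/3\le t\le2\sqrt L\,m.\tag{7.9}$$
In all three cases $|g_j+\rho t|\le2\lambda$. Also $c^{-2}-1=\rho^2\le1/(400T)$. Including the error from Lemma 7.3, every null therefore satisfies
$$|u_j/c-(g_j+\rho t)|\le\lambda/(100T).\tag{7.10}$$

*A balanced or empty set is followed by an aligned set.* By (7.3), the hub scores are $t/\sqrt L+o(\lambda)\gg\lambda$. So all true predictors are selected. By (7.9), $\rho t\ge\vartheta^2\lambda/7$. Lemma 7.2 then shows that each of the $s$ largest $g_j$ outranks every null with $g_j+\rho t<0$. By (7.10), the selected nulls have sum at least $S_s-2s\lambda/(100T)\ge S_s-\lambda$.

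*An aligned set is followed by a balanced set.* The hub scores are $o(\lambda)$ by (7.8). Hence $q$ nulls are selected, each with $|g_j|=(1-o(1))\lambda$.

Suppose more than $3q/4$ of them are positive. Then some selected null has $0<g_j\le P_{\lceil3q/4\rceil}$, and some unselected null has $-g_j\ge N_{\lceil q/4\rceil}$. By (7.10) and $T\ge\log p$,
$$\lambda\big(N_{\lceil q/4\rceil}-P_{\lceil3q/4\rceil}\big)\le\frac{\lambda^2}{50T}\le\frac1{25}.$$
By (7.6), the left side converges in probability to $\log3$, a contradiction. The same argument applies with the signs reversed. Thus $|S_F|\le(1/2+o(1))q\lambda$.

Both implications hold on one event of probability tending to one, and induction completes the proof. $\square$

The power series of $I$ shows that $I(x)/x^2$ increases from $1/2$ to $\log2$. It follows that
$$\min(1,\sqrt u)\le H(u)\le\sqrt{2u},\qquad H(au)\le\sqrt a\,H(u)\quad(a\ge1).\tag{7.11}$$
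In particular, $rH(u/r)$ is nondecreasing in both $r$ and $u$.

**Lemma 7.5.** *Assume (C1), let the $g_j$ be i.i.d. standard normal, and fix $\epsilon>0$. For every nonempty $M\subseteq A^*$, let $\alpha^M_j\in[-1,1]$ be weights determined by $(|g_j|)_j$. With probability tending to one, the following holds for all such $M$. If $d=|M|$, $|F|=r=s+d$ and $\Delta(F)\le d\lambda^2+1$, then*
$$\sum_{j\in F}\alpha^M_j\operatorname{sign}(g_j)\le(1+\epsilon)\,r\,H(d\log p/r).$$

*Proof.* Put $u=d\log p/r$ and $H=H(u)$. The claim is trivial if $H\ge1/(1+\epsilon)$. Otherwise let $h=\operatorname{artanh}H$ and $\nu=\log\cosh h\in[0,h]$. Then
$$\nu+u=hH,\qquad H\le h\le C_\epsilon H,\qquad rh^2\ge d\log p.$$
Write $w_j=g_j^2/2-W_r$ and $\chi_j=\alpha^M_j\operatorname{sign}(g_j)$. For every $F$ of size $r$,
$$h\sum_{j\in F}\chi_j-\frac{\Delta(F)}2=\sum_{j\in F}(w_j+h\chi_j)-\sum_j(w_j)_+\le r\nu+U_M,\tag{7.12}$$
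where
$$U_M=\sum_j\{(w_j-\nu+h\chi_j)_+-(w_j)_+\}.$$

Condition on $(|g_j|)_j$, so that the signs are independent and uniform. By convexity, the conditional mean of $U_M$ is at most $\sum_kf(W_k-W_r)$, with
$$f(w)=\tfrac12(w-\nu+h)_++\tfrac12(w-\nu-h)_+-w_+.$$
This function is 1-Lipschitz and is constant on each side of $[-2h,2h]$.

There are $O(rh)$ ranks $k$ with $|\log(r/k)|\le4h$. For these ranks, (7.6) gives $W_k-W_r=\log(r/k)+o_P(h)$, uniformly in $d$. For the other ranks, monotonicity gives $f(W_k-W_r)=f(\log(r/k))$. The total variation of $f$ is $O(h)$, so
$$\sum_kf(W_k-W_r)=r\int_{-\infty}^\infty f(w)e^{-w}\,dw+O(h)+o_P(rh^2).$$
The integral equals $e^{-\nu}\cosh h-1=0$. The conditional mean of $U_M$ is therefore at most $o_P(rh^2)$, uniformly in $M$.

Only terms with $w_j>-h$ depend on the signs. By (7.6), there are $O(r)$ of them with probability tending to one, and each has range at most $2h$. For fixed $\epsilon'>0$, Hoeffding's inequality bounds the probability of an upward deviation $\epsilon'rh^2$ by $e^{-c'rh^2}\le p^{-c'd}$. Here $c'>0$ depends only on $\epsilon$ and $\epsilon'$.

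Since $\sum_{d\ge1}K^dp^{-c'd}\to0$, we have $U_M\le2\epsilon'rh^2$ for all $M$ simultaneously. Now (7.12) gives
$$h\sum_{j\in F}\chi_j\le r(\nu+u)+\tfrac12+2\epsilon'rh^2\le rhH+3\epsilon'rh^2.$$
Take $\epsilon'=\epsilon/(3C_\epsilon)$. $\square$

**Proof of Theorem 5.2.** Write each null column as $x_j=X_{A^*}\gamma_j+c_jf_j$. By assumption, the $f_j$ can be taken orthonormal and orthogonal to the true columns. Also $c_j\ge\sqrt{1-\delta}$. The variables $g_j=f_j'y$ are i.i.d. standard normal, and $\beta^o=b^{A^*}$ satisfies $\|\beta^o-\beta\|_\infty=o(\lambda)$.

For nonempty $M\subseteq A^*$, let $\omega\in\mathbb R^{A^*}$ equal $\beta_M/\|\beta_M\|_2$ on $M$ and zero elsewhere. Define the deterministic quantities
$$\kappa_j=\omega'\gamma_j/c_j,\qquad\vartheta_M=\max_{|F|\le T}\|\kappa_F\|_2\le\theta(1-\delta)^{-3/2}<0.12 .$$
The set $\mathcal E_M=\{j:|\kappa_j|>\vartheta_M/\sqrt T\}$ has fewer than $T$ elements. We have $\mathbb P(|g_j|\ge\lambda/2)\le p^{-1/4}$ and $\sum_{d\ge1}(KTp^{-1/4})^d\to0$. So, with probability tending to one, every $\mathcal E_M$ contains fewer than $|M|$ indices with $|g_j|\ge\lambda/2$.

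Suppose now that $\hat A$ omits the set $M$ of $d\ge1$ true predictors. Let $F$ be its $r=s+d$ nulls and $b=b^{\hat A}$. The model made of $A^*$ and the $s$ largest $|g_j|$ has RSS equal to $V_s\le V_r+d\lambda^2$. Comparing $\hat A$ with it gives
$$(1-\delta)\Big(\omega'\beta^o_{A^*}-\sum_{j\in F}\kappa_jc_jb_j\Big)^2+\sum_{j\in F}(g_j-c_jb_j)^2+\Delta(F)\le d\lambda^2+o(1).\tag{7.13}$$
By the Cauchy–Schwarz inequality,
$$\|\beta_M\|_2\le1.2\,\lambda\sqrt d+\sum_{j\in F}\kappa_jg_j.$$

Each $j\in F$ with $|g_j|<\lambda/2$ contributes at least $(3/4-o(1))\lambda^2$ to $\Delta(F)$. By (7.13) there are at most $2d$ such indices. Hence $|F\cap\mathcal E_M|\le3d$, and these terms contribute at most $0.12\,\lambda\sqrt{3d}$ to the last sum.

For the remaining terms, apply Lemma 7.5 with
$$\alpha^M_j=\frac{\kappa_j\sqrt T}{\vartheta_M}\cdot\frac{\min(|g_j|,\lambda)}\lambda\quad(j\notin\mathcal E_M).$$
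Set $\alpha_j^M=0$ if $j\in\mathcal E_M$ or $\vartheta_M=0$. We obtain
$$m\sqrt d\le\|\beta_M\|_2\le2\lambda\sqrt d+(1+\epsilon)\frac{\vartheta_M\lambda}{\sqrt T}\,r\,H\Big(\frac{d\log p}r\Big).\tag{7.14}$$
By (7.11), $rH(d\log p/r)\le T\sqrt d\,H(\log p/T)$. Then (7.14) contradicts the assumption on $m$. $\square$

**Proof of Theorem 5.1.** Write $H=H(L\log p/q)$. By (7.11), $m_\star/\lambda\to\infty$, $H\sqrt q\to\infty$ and $H\sqrt q\le\lambda\sqrt L$.

(i) Let $F^{(i)}$ consist of the nulls with the $i$ largest and the $q-i$ smallest values of $g_j$. Let $i_0$ be the index for which this set holds the $q$ largest $|g_j|$. Then $\Delta(F^{(i_0)})=0$. Since the signs are independent of the absolute values,
$$i_0=q/2+O_P(\sqrt q),\qquad S_{F^{(i_0)}}=O_P(\lambda\sqrt q).$$
For $i>i_0$, passing from $F^{(i-1)}$ to $F^{(i)}$ increases $S_F$ by $P_i+N_{q-i+1}=(2-o(1))\lambda$. It increases $\Delta$ by $N_{q-i+1}^2-P_i^2\ge0$.

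Fix $x'\in(x,1)$ and put $i_1=\lceil q(1+x'H)/2\rceil$. Between $i_0$ and $i_1$, the sum $S_F$ rises from $o(\lambda qH)$ to $(x'+o(1))\lambda qH$. It thus crosses $\sqrt L\,m/\rho=x\lambda qH$. Some $i\in[i_0,i_1]$ therefore satisfies
$$|\sqrt L\,m-\rho S_{F^{(i)}}|\le2\rho\lambda.$$

Sum (7.6) over $i_0<k\le i_1$, and use the identity
$$\int_{q/2}^{q(1+a)/2}\log\frac k{q-k}\,dk=qI(a).$$
This gives
$$\Delta(F^{(i)})\le\Delta(F^{(i_1)})=(2+o_P(1))\,qI(x'H)+O_P(1+H\sqrt q)\le(x'+o_P(1))L\lambda^2.$$
The last step uses $I(x'H)\le x'I(H)\le x'L\log p/q$.

By (7.5), the set $\{L+1,\dots,K\}\cup F^{(i)}$ has RSS at most $V_q+(x'+o(1))L\lambda^2$. Lemma 7.4 proves (i).

(ii) The star design has a diagonal Schur complement, so (7.14) applies whenever $M=A^*\setminus\hat A$ is nonempty. We showed before Lemma 7.4 that $M$ lies in the hub. Hence $d\le L$, $r\le q$ and $\vartheta_M=\vartheta\sqrt{d/L}$. By (7.14) and the monotonicity following (7.11),
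$$m\le2\lambda+(1+\epsilon)m_\star.$$
For $\epsilon<x-1$, this is impossible for large $p$. $\square$
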